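# Source location in directed graphs with demands of bounded ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito, Makino, Arata, Honami, Itatsu and Fujishige proved that if all nodes of an edge-capacitated digraph have the same in-demand and the same out-demand, then the minimum number $\tau$ of sources equals the maximum number $\nu$ of disjoint deficient sets. Bárász, Becker and Frank computed both numbers in polynomial time. We ask what survives when the in-demands, and likewise the out-demands, may differ by a factor of $\alpha$.

We prove that $\tau\le(1+4e\alpha^2)\nu$. Known families of $d$-intervals show that the quadratic order is right. As $\alpha$ decreases to 1, the worst ratio $\tau/\nu$ tends to 3, and to 2 if there are no out-demands. Unless P = NP, the best approximation factor attainable in polynomial time for fixed $\alpha>1$ is $1+\Theta(\alpha)$ in general and $1+\Theta(\alpha-1)$ without out-demands. The main tool is the following theorem: in a rooted $k$-connected network, any loads of total size $B$ can be served simultaneously from the root and at most $eB/k$ further nodes.

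## 1 Introduction

Let $D=(V,A)$ be a digraph with non-negative edge capacities, in which each node $v$ has an **in-demand** $k_v\ge 0$ and an **out-demand** $l_v\ge0$. Call $R\subseteq V$ a **source set** if, for each $v\in V-R$, the maximum flow from $R$ to $v$ is at least $k_v$ and the maximum flow from $v$ to $R$ is at least $l_v$.

Write $\varrho(X)$ and $\delta(X)$ for the total capacity of the edges entering and leaving $X$. A nonempty set $X\subseteq V$ is **in-deficient** if $\varrho(X)<k_v$ for some $v\in X$, and **out-deficient** if $\delta(X)<l_v$ for some $v\in X$. In either case it is **deficient**. By the max-flow min-cut theorem, the source sets are the sets that meet every deficient set. Let $\tau$ be the minimum size of a source set and $\nu$ the maximum number of pairwise disjoint deficient sets.

For uniform demands the problem is completely solved. The equality below is due to Ito et al. [13] and the algorithm to Bárász, Becker and Frank [6]; see also van den Heuvel and Johnson [12].

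**Theorem 1.1** ([13, 6]). *If $k_v=k$ and $l_v=l$ for every node $v$, then $\tau=\nu$, and a minimum source set can be computed in polynomial time.*

For arbitrary integer demands and capacities, Sakashita, Makino and Fujishige [18] gave an approximation factor that is logarithmic in the total demand. Kortsarz and Nutov [15] showed that the problem is as hard to approximate as set cover, even when all demands are 0 or 1. The difficulty is specific to digraphs, since in undirected graphs a minimum source set can be found for arbitrary demands [5].

The reduction from set cover uses nodes that demand nothing, so it says little about demands that are merely unequal. For $\alpha\ge1$, call an instance **$\alpha$-uniform** if there are numbers $k,l\ge 0$, not both zero, with

$$k\le k_v\le\alpha k\quad\text{and}\quad l\le l_v\le\alpha l\qquad\text{for all } v\in V .$$

It is **one-sided** if $l=0$. How much of Theorem 1.1 remains true for $\alpha$-uniform instances? We know of no earlier bound on $\tau/\nu$, or on the approximation factor, that depends on $\alpha$ alone.

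Both halves of Theorem 1.1 rest on the fact that the minimal deficient sets are subtrees of a common tree. The following example shows that this fails for every $\alpha>1$. Take a directed triangle $u_1u_2u_3$ with unit capacities and unit in-demands. Add nodes $t_1,t_2,t_3$ of in-demand $\alpha$, and an edge $u_jt_i$ of capacity $\alpha$ whenever $j\ne i$. There are no out-demands. The three sets $\{t_i\}\cup\{u_j:j\neq i\}$ are deficient and have no common node, while every deficient set contains at least two nodes of the triangle. Hence $\tau=2$ and $\nu=1$.

The ratio nevertheless stays bounded. Let $f(\alpha)$ be the supremum of $\tau/\nu$ over all $\alpha$-uniform instances, and $f_1(\alpha)$ the supremum over the one-sided ones. Theorem 1.1 says that $f(1)=1$. A **$d$-interval** is a nonempty union of at most $d$ compact intervals of the real line.

**Theorem 1.2.** *Let $\alpha>1$.*

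(i) $f(\alpha)\le 1+4e\alpha^2$.

(ii) *$f(\alpha)\ge3$ and $f_1(\alpha)\ge2$. As $\alpha$ decreases to 1,*
$$f(\alpha)=3+O(\sqrt{\alpha-1}),\qquad f_1(\alpha)=2+O(\sqrt{\alpha-1}).$$

(iii) *If $d<\alpha$, then $f_1(\alpha)$ is at least the ratio of the transversal number to the matching number of any finite nonempty family of $d$-intervals.*

Matoušek [16] constructed pairwise intersecting $d$-intervals with transversal number $\Omega(d^2/\log d)$, and a recent preprint [21] raises this to $\Omega(d^2)$. With the latter, (i) and (iii) give $f(\alpha)=\Theta(\alpha^2)$. Conversely, up to the constant, (i) extends the $O(d^2)$ bound of Tardos [19] and Kaiser [14] from $d$-intervals to cuts of arbitrary digraphs.

We also determine the order of the best approximation factor. Unlike the ratio $\tau/\nu$, it is continuous at $\alpha=1$ for one-sided instances.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\alpha>1$.*

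(i) *On $\alpha$-uniform instances, a source set of size at most $(1+6\alpha)\tau$ can be found in polynomial time. Finding one of size at most $(1+c\alpha)\tau$ is NP-hard.*

(ii) *On one-sided $\alpha$-uniform instances, a source set of size at most $(1+70(\alpha-1))\tau$ can be found in polynomial time. Finding one of size at most $(1+c(\alpha-1))\tau$ is NP-hard.*

The degree of the polynomial in (ii) depends on $\alpha$.

All the upper bounds come from one theorem on flows, which takes the place of the tree. A **rooted network** is a capacitated digraph on $V+s$, where $s\notin V$ is the root. It is **rooted $k$-connected** if $\varrho(X)\ge k$ for every nonempty $X\subseteq V$.

**Theorem 1.4.** *Let a rooted $k$-connected network with $k>0$ and a load $b:V\to\mathbb R_+$ be given. There is a set $R\subseteq V$ with $|R|\le e\,b(V)/k$ such that a single feasible flow from $R+s$ delivers $b(v)$ to every node $v\in V-R$. Such a set can be found in polynomial time.*

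Minimizing $|R|$ here is the simultaneous source location problem of Andreev et al. [4]. What we need is a bound on $|R|$ that does not depend on the size of the network. Theorem 1.4 is proved in Section 2. Sections 3 and 4 derive the upper bounds of Theorems 1.2 and 1.3, and Section 5 contains the lower bounds.

### 1.1 Notation and preliminaries

We put $n=|V|$ and $b(X)=\sum_{v\in X}b(v)$. The capacity function is $g$, and $g(X,Y)$ is the total capacity of the edges from $X$ to $Y$. In algorithmic statements all data are rational. We often use the submodular inequality
$$\varrho(X)+\varrho(Y)\ge\varrho(X\cap Y)+\varrho(X\cup Y).$$

For a family $\mathcal F$ of nonempty sets, a **transversal** is a set meeting every member, and a **matching** is a subfamily of pairwise disjoint members. The minimum size of a transversal is $\tau(\mathcal F)$, and the maximum size of a matching is $\nu(\mathcal F)$.

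A **fractional transversal** is a function $\mu\ge0$ on the nodes with $\mu(X)\ge1$ for all $X\in\mathcal F$. A **fractional matching** is a non-negative weighting of $\mathcal F$ in which the members containing any one node weigh at most 1 in total. By duality these have a common optimum value $\tau^*(\mathcal F)$. It is well known that $\tau(\mathcal F)=\nu(\mathcal F)$ if all members of $\mathcal F$ induce subtrees of one tree.

We shall mostly use Theorem 1.1 in the following form.

**Corollary 1.5.** *In a rooted network, let $R\subseteq V$, let $\theta$ be a number, and let $\mathcal F$ consist of the nonempty sets $X\subseteq V-R$ with $\varrho(X)<\theta$. Then $\tau(\mathcal F)=\nu(\mathcal F)$, and a minimum transversal can be found in polynomial time.*

**Proof.** We may assume $\theta>0$, as otherwise $\mathcal F$ is empty. Contract $R+s$ to one node and delete the edges entering it. Apply Theorem 1.1 with $k=\theta$ and $l=0$. The new node is deficient by itself, so the two optima are $\tau(\mathcal F)+1$ and $\nu(\mathcal F)+1$. •

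## 2 Supplying a load from few nodes

Fix a rooted network and a load $b$. Call $X\subseteq V$ **overloaded** if $\varrho(X)<b(X)$, and say that $R$ **supplies** $b$ if it meets every overloaded set. Add a sink $t$ and an edge $vt$ of capacity $b(v)$ for each $v\in V$. The maximum flow from $R+s$ to $t$ has value

$$\varphi(R)=\min\{\varrho(X)+b(V-X):X\subseteq V-R\}. \tag{1}$$

Thus $R$ supplies $b$ exactly when $\varphi(R)=b(V)$, and this is the property required in Theorem 1.4.

Take a maximum flow from $R+s$ to $t$, and let $b_1(v)$ be its value on $vt$. In the **residual network** on $V+s$, the capacity of each edge is reduced by its flow, and a reverse edge is added whose capacity is that flow. By flow conservation, the in-capacity function $\varrho'$ of this network satisfies

$$\varrho'(X)=\varrho(X)-b_1(X)\qquad\text{for all } X\subseteq V-R. \tag{2}$$

The first lemma finds, in a well-connected overloaded set, one node that can serve a large part of the load alone. It adapts the count used for the Helly property in [13] and [6].

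**Lemma 2.1.** *Let $Z$ be an overloaded set such that $\varrho(Y)\ge\theta$ for every nonempty $Y\subseteq Z$. Then there is a node $r\in Z$ such that*
$$g(U,Z-U)+b(U)>\theta\qquad\text{whenever } r\in U\subseteq Z .$$

**Proof.** Otherwise $Z$ is the union of sets $U_1,\dots,U_h$ with $g(U_i,Z-U_i)+b(U_i)\le\theta$. Choose $h$ as small as possible. Then the sets $Y_i=U_i-\bigcup_{j\ne i}U_j$ are nonempty and pairwise disjoint. An edge entering $Y_i$ either enters $Z$, or goes from $U_j$ to $Z-U_j$ for some $j\ne i$. Therefore
$$h\theta\le\sum_i\varrho(Y_i)\le\varrho(Z)+\sum_j g(U_j,Z-U_j)\le\varrho(Z)+h\theta-b(Z)<h\theta,$$
a contradiction. •

For the rest of the section we scale $g$ and $b$ so that the network is rooted 1-connected. Let
$$\theta(R)=\max_{v\in V}\ \bigl(\varphi(R+v)-\varphi(R)\bigr)$$
be the largest gain obtainable from one more node. If this gain is small, Theorem 1.1 allows us to finish in a single step.

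**Lemma 2.2.** *If $\theta(R)<1$, then one can find in polynomial time a set $Q$ such that $R\cup Q$ supplies $b$ and*
$$|Q|\le \frac{\varphi(R)}{1-\theta(R)} .$$

**Proof.** Put $\theta=\theta(R)$. Take $b_1$ and $\varrho'$ as in (2), and let $b_2=b-b_1$. Let $Q$ be a minimum transversal of the nonempty sets $X\subseteq V-R$ with $\varrho'(X)<\theta$. Each of these sets has $b_1(X)>1-\theta$, and $b_1(V)=\varphi(R)$. The bound on $|Q|$ therefore follows from Corollary 1.5.

Suppose that an overloaded set $Z$ avoids $R\cup Q$. Then $\varrho'(Z)<b_2(Z)$, and $\varrho'(Y)\ge\theta$ for every nonempty $Y\subseteq Z$. Apply Lemma 2.1 to the residual network, with capacities $g'$ and load $b_2$, and let $r$ be the node obtained. For every $X\subseteq V-(R+r)$, the set $U=Z-X$ contains $r$, so
$$\begin{aligned}\varrho(X)+b(V-X)&=\varphi(R)+\varrho'(X)+b_2(V-X)\\&\ge\varphi(R)+g'(U,Z-U)+b_2(U)\;>\;\varphi(R)+\theta .\end{aligned}$$
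By (1) we get $\varphi(R+r)>\varphi(R)+\theta$, contrary to the definition of $\theta$. •

### 2.1 Computing a supplying set

We run the usual greedy algorithm for submodular covering [20]. At every stage we also try to finish by Lemma 2.2, and we keep the best outcome.

**Algorithm for supplying a load.**

INPUT: A rooted 1-connected network and a load $b$.
OUTPUT: A set of at most $e\,b(V)$ nodes that supplies $b$.

**(S1)** If $b(V)\le1$, output the empty set and stop.

**(S2)** Let $R_0=\emptyset$. For $j=0,\dots,n-1$, obtain $R_{j+1}$ from $R_j$ by adding a node of $V-R_j$ that increases $\varphi$ the most.

**(S3)** For each $j\le n$ with $\theta(R_j)<1$, extend $R_j$ to a supplying set by Lemma 2.2. Output the smallest of these sets.

**Proof of Theorem 1.4.** If $b(V)\le1$, no set is overloaded. So assume $b(V)>1$. Write $\varphi_j=\varphi(R_j)$ and $\theta_j=\theta(R_j)$. By (1), $\varphi_0\ge1$. Since $\theta_n=0$, Step (S3) does produce a set. Let $N\le n$ be its size; we may assume $N\ge1$.

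For $j<N$ we have
$$\theta_j\ge1-\frac{\varphi_j}{N-j}.$$
This is trivial if $\theta_j\ge1$, and otherwise it follows from $N\le j+\varphi_j/(1-\theta_j)$. As $\varphi_{j+1}=\varphi_j+\theta_j$, we obtain
$$\frac{\varphi_{j+1}}{N-j-1}\ge\frac{\varphi_j}{N-j}+\frac1{N-j-1}\qquad(0\le j\le N-2).$$
Put $M=N+1$. Summing these inequalities and using $\varphi_0\ge1$ gives, for $1\le i\le N$,
$$b(V)\ge\varphi_{N-i}\ge i\Bigl(\frac1i+\dots+\frac1N\Bigr)\ge i\ln\frac Mi .$$
Let $i$ be the integer nearest to $M/e$, which lies between 1 and $N$. Since $\ln x\ge 2-e/x$ for $x>0$, and $M\ge2$,
$$b(V)\ge 2i-\frac{ei^2}{M}=\frac Me-\frac eM\Bigl(i-\frac Me\Bigr)^2\ge\frac Me-\frac e8>\frac Ne .$$
The algorithm uses $O(n^2)$ maximum flow computations and $O(n)$ applications of Corollary 1.5. •

## 3 Transversals and matchings of light sets

In a rooted 1-connected network, call a nonempty set $X\subseteq V$ **$\alpha$-light** if $\varrho(X)<\alpha$. If the network is an arborescence with unit capacities, these are the sets that induce fewer than $\alpha$ components. Alon [2, 3] treated that case by comparing both $\tau$ and $\nu$ with $\tau^*$, and we follow his plan. On a tree, a fractional transversal can be rounded greedily from the leaves. In a general network we use Theorem 1.4 instead.

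**Theorem 3.1.** *Let $\alpha=1+\varepsilon>1$ and $\mu:V\to\mathbb R_+$. In a rooted 1-connected network, the $\alpha$-light sets $X$ with $\mu(X)\ge1$ have*

(a) *a transversal of size at most $e\alpha\,\mu(V)$, which can be found in polynomial time;*

(b) *a transversal of size at most $(1+\sqrt{e\varepsilon})^2\mu(V)$.*

**Proof.** All these sets are overloaded for the load $\alpha\mu$, so (a) follows from Theorem 1.4.

For (b), let $\beta=\varepsilon+\sqrt{\varepsilon/e}$. Take a set $R$ of size at most $e\beta\mu(V)$ that supplies $\beta\mu$. By (2), the residual network has $\varrho'(X)=\varrho(X)-\beta\mu(X)$ for $X\subseteq V-R$. Hence each set still to be met has $\varrho'(X)<\alpha-\beta$.

Every nonempty $X\subseteq V-R$ with $\varrho'(X)<\alpha-\beta$ satisfies $\beta\mu(X)>\beta-\varepsilon$, because $\varrho(X)\ge1$. By Corollary 1.5, all such sets can be met by at most $\beta\mu(V)/(\beta-\varepsilon)$ nodes. Finally,
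$$e\beta+\frac{\beta}{\beta-\varepsilon}=(1+\sqrt{e\varepsilon})^2 . \quad •$$

**Lemma 3.2.** *Let $\mathcal F$ be a family of $\alpha$-light sets in a rooted 1-connected network. Then $\tau^*(\mathcal F)\le2\alpha\,\nu(\mathcal F)$. If $\alpha<2$, then also $\tau^*(\mathcal F)\le\nu(\mathcal F)/(2-\alpha)$.*

**Proof.** Let $y$ be a nonzero fractional matching of total weight $|y|$. For an edge $a$, let $w(a)$ be the weight of the members that $a$ enters. Then
$$\sum_a g(a)w(a)=\sum_{X}y(X)\varrho(X)\le\alpha|y| . \tag{3}$$
An edge entering $X\cap Y$ enters one of the two sets and has its head in the other. The members containing that head weigh at most 1. Summing over ordered pairs, we get
$$\sum_{X\cap Y\ne\emptyset}y(X)y(Y)\le\sum_{X,Y}y(X)y(Y)\varrho(X\cap Y)\le2\sum_a g(a)w(a)\le2\alpha|y| .$$
So there is a set $X$ with $y(X)>0$ such that the members meeting $X$, including $X$ itself, weigh at most $2\alpha$. Select $X$, set $y$ to zero on these members, and repeat. This yields at least $|y|/(2\alpha)$ disjoint members, which proves the first bound.

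For the second we use the theorem of Edmonds [9] and Fulkerson [11]: if $g$ is rooted 1-connected and $w\ge0$, then some spanning arborescence $T$ of root $s$ has $w(T)\le\sum_a g(a)w(a)$. Every member of $\mathcal F$ is entered by at least one edge of $T$. By (3), the members entered exactly once weigh at least $(2-\alpha)|y|$. These members induce subtrees of $T$, so they include a matching of at least that size. •

### 3.1 Application to deficient sets

Consider an $\alpha$-uniform instance, and let $R_0$ be a minimum source set for the uniform demands $k,l$. Sets deficient for these demands are deficient for the given ones. Hence $|R_0|\le\nu$ by Theorem 1.1.

Let $\mathcal F^-$ and $\mathcal F^+$ be the families of in-deficient and out-deficient sets that avoid $R_0$. If $k=0$, then $\mathcal F^-$ is empty. Otherwise contract $R_0$ to a root $s$ and divide all capacities by $k$. The resulting network is rooted 1-connected, and the members of $\mathcal F^-$ are $\alpha$-light in it. The same holds for $\mathcal F^+$, with $l$ in place of $k$ and all edges reversed.

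**Proof of the upper bounds in Theorem 1.2.** Clearly
$$\tau\le|R_0|+\tau(\mathcal F^-)+\tau(\mathcal F^+),$$
and the last term vanishes for one-sided instances. Apply Theorem 3.1 to an optimal fractional transversal, and then apply Lemma 3.2. Since $\nu(\mathcal F^\pm)\le\nu$, this gives $\tau(\mathcal F^\pm)\le2e\alpha^2\nu$. For $\varepsilon=\alpha-1<1$ it also gives
$$\tau(\mathcal F^\pm)\le\frac{(1+\sqrt{e\varepsilon})^2}{1-\varepsilon}\,\nu=\bigl(1+O(\sqrt\varepsilon)\bigr)\nu . \quad •$$

## 4 Computing a small source set

Let $\mathcal F$ be one of the families $\mathcal F^-,\mathcal F^+$, regarded in its rooted 1-connected network on $V+s$. This family may be exponentially large. However, $n$ maximum flow computations suffice to find a member avoiding a given set, or to show that there is none. That is enough for the reweighting method of Brönnimann and Goodrich [7].

**Algorithm for meeting all members of $\mathcal F$.**

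INPUT: The network, the demands, and an integer $p\ge\max\{1,\tau(\mathcal F)\}$.
OUTPUT: A transversal of $\mathcal F$ of size at most $3\alpha p$.

**(T1)** Set $w(v)=1$ for every $v\in V$.

**(T2)** Let $\mu=1.1\,p\,w/w(V)$, and compute a set $R$ by Theorem 3.1(a).

**(T3)** If $R$ is a transversal of $\mathcal F$, output it and stop. Otherwise take a member $X$ avoiding $R$, multiply $w$ by $1.1$ on $X$, and return to (T2).

**Lemma 4.1.** *The algorithm changes $w$ at most $230\,p\ln n$ times, and its output has at most $3\alpha p$ nodes.*

**Proof.** The size bound holds because $1.1e<3$. A set $X$ taken in (T3) is $\alpha$-light and avoids $R$, so $\mu(X)<1$. Each change therefore multiplies $w(V)$ by at most $1+1/(11p)$. After $j$ changes, some node of a minimum transversal has had its weight increased at least $j/p$ times. Hence
$$1.1^{\,j/p}\le w(V)\le n\,e^{j/(11p)},$$
and the claim follows from $\ln1.1-1/11>1/230$. •

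If $\mathcal F$ is nonempty, we try $p=1,2,\dots$ and abandon any run that exceeds the bound of Lemma 4.1. The first success has $p\le\tau(\mathcal F)\le\tau$. Together with $R_0$, the transversals obtained for $\mathcal F^-$ and $\mathcal F^+$ form a source set. This proves the algorithmic part of Theorem 1.3(i), in the following form.

**Corollary 4.2.** *For an $\alpha$-uniform instance, a source set of size at most $(1+6\alpha)\tau$ can be found in polynomial time. For a one-sided instance the bound is $(1+3\alpha)\tau$.* •

### 4.1 One-sided instances with nearly equal demands

Now let $l=0$ and $\alpha=1+\varepsilon>1$, and scale so that $k=1$. We can no longer afford to pay for $R_0$ separately. Instead we use Theorem 1.4 to cut the instance into pieces that can be solved exactly.

Let $\mathcal H$ be the family of minimal deficient sets of $D$. Every $X\in\mathcal H$ satisfies
$$\varrho(X)<1+\varepsilon,\qquad\varrho(Y)\ge1\ \text{ for all }\ \emptyset\ne Y\subsetneq X . \tag{4}$$

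We attach a root as in Frank's approach to connectivity augmentation [10]. Start with $x(v)=1$ for all $v\in V$. Lower the values one by one as far as possible, subject to $x\ge0$ and
$$\hat\varrho(X):=\varrho(X)+x(X)\ge1\qquad\text{for all nonempty } X\subseteq V .$$
Each step is one minimum cut computation. Adding a root $s$ and edges $sv$ of capacity $x(v)$ gives a rooted 1-connected network $\hat D$ with in-capacity function $\hat\varrho$.

Call $Z$ **tight** if $\hat\varrho(Z)=1$. Every node with $x(v)>0$ lies in a tight set. By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets are disjoint and cover the support of $x$.

A family of sets is **connected** if its intersection graph is connected.

**Lemma 4.3.** *If $W$ is the union of a connected family of $h$ members of $\mathcal H$, then $\hat\varrho(W)\le2(1+h\varepsilon)$.*

**Proof.** Order the members so that each member $X$ after the first meets the union $W'$ of the earlier ones. If $X\not\subseteq W'$, then (4) gives
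$$\varrho(W'\cup X)\le\varrho(W')+\varrho(X)-\varrho(W'\cap X)\le\varrho(W')+\varepsilon . \tag{5}$$
Hence $\varrho(W)\le1+h\varepsilon$. It remains to prove the same bound for $x(W)$.

For $X\in\mathcal H$, let $\hat X$ be the union of $X$ and the maximal tight sets meeting it. We claim that $\hat\varrho(\hat X)\le1+\varepsilon$. If $X$ lies in a tight set, then $\hat X$ is tight and the claim holds. Otherwise add the maximal tight sets $Z$ meeting $X$ one at a time. Each of them meets the current set in $X\cap Z$, a nonempty proper subset of $X$. By (4) and submodularity, adding $Z$ lowers $\varrho$ by at least $1-\varrho(Z)=x(Z)$. Thus $\varrho(\hat X)\le\varrho(X)-x(\hat X)$, which proves the claim.

The sets $\hat X$ belonging to our $h$ members again form a connected family. Let $\hat W$ be their union. Since $\hat\varrho\ge1$ on all nonempty sets, the computation (5) applies to $\hat\varrho$ and these sets. We obtain $x(W)\le x(\hat W)\le\hat\varrho(\hat W)\le1+h\varepsilon$. •

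For $S\subseteq V$, let $\mathcal H_S$ consist of the members of $\mathcal H$ that avoid $S$. A **piece** of $\mathcal H_S$ is either the union of a maximal connected subfamily of $\mathcal H_S$, or a single node lying in no member of $\mathcal H_S$. The pieces partition $V$. Put $q=\lceil1/\varepsilon\rceil$.

**Lemma 4.4.** *Given a source set $P$, one can find in polynomial time a set $S$ with $|S|\le6e\varepsilon|P|$ such that every piece of $\mathcal H_S$ contains at most $q$ nodes of $P$.*

**Proof.** Let $b$ be $6\varepsilon$ on $P$ and zero elsewhere. Let $S$ be the set given by Theorem 1.4 for $b$ in $\hat D$. Suppose that the union of a maximal connected subfamily $\mathcal C$ of $\mathcal H_S$ contains more than $q$ nodes of $P$.

We grow a connected subfamily of $\mathcal C$ with union $W$, starting from one member. Note that every member meets $P$. While $|W\cap P|<q$, some members $X\in\mathcal C$ satisfy $X\cap P\subseteq W$ and some do not. As $\mathcal C$ is connected, a member $X$ of the first kind meets a member $Y$ of the second kind. The set $X$ meets $W$ in a node of $P$. Adding $X$ and $Y$ therefore keeps the subfamily connected and increases $|W\cap P|$.

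We thus reach $|W\cap P|\ge q$ with at most $2q-1$ members. By Lemma 4.3,
$$\hat\varrho(W)<2+4q\varepsilon\le6q\varepsilon\le b(W).$$
So $W$ is overloaded and avoids $S$, a contradiction. •

The pieces need not be computed. As in geometric covering problems [17], local search can exploit a decomposition without knowing it.

**Lemma 4.5.** *For $P$ and $S$ as in Lemma 4.4, a minimum transversal of $\mathcal H_S$ can be found with $n^{O(q)}$ maximum flow computations.*

**Proof.** A set $Q$ is a transversal of $\mathcal H_S$ exactly when $S\cup Q$ is a source set, and this can be tested by $n$ flows. Start with $Q=P$. An **exchange** is a pair $I\subseteq Q$, $J\subseteq V-Q$ with $|J|<|I|\le q$ such that $(Q-I)\cup J$ is a transversal. As long as an exchange exists, find by enumeration one with $|I|+|J|$ smallest, and carry it out. This happens at most $n$ times.

The condition of being a transversal splits into independent conditions on the pieces. For any exchange there is a piece $C$ with $|J\cap C|<|I\cap C|$, and then $(I\cap C,J\cap C)$ is also an exchange. A smallest exchange therefore lies within one piece. It follows that $|Q\cap C|$ never increases, and so stays at most $q$, for every piece $C$.

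If $Q$ is not minimum, then $Q\cap C$ can be replaced by a smaller set in some piece $C$. This gives an exchange. Hence the final set $Q$ is minimum. •

**Proof of the algorithmic part of Theorem 1.3(ii).** If $\varepsilon\ge1/20$, then $3\alpha\le63\varepsilon$ and Corollary 4.2 suffices. Otherwise take $P$ from Corollary 4.2, $S$ from Lemma 4.4 and $Q$ from Lemma 4.5. Then $S\cup Q$ is a source set, and
$$|S\cup Q|\le6e\varepsilon(1+3\alpha)\tau+\tau\le(1+70\varepsilon)\tau . \quad •$$

## 5 Lower bounds and conclusions

Section 3.1 reduced source location to meeting a family of light sets. The reduction can be reversed.

**Lemma 5.1.** *Let $\mathcal F$ be a family of $\alpha$-light sets in a rooted 1-connected network. There is a one-sided $\alpha$-uniform instance with $\tau=\tau(\mathcal F)+1$ and $\nu=\nu(\mathcal F)+1$. Each of its source sets $R$ yields a transversal of $\mathcal F$ of size at most $|R|-1$.*

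**Proof.** Delete the edges entering $s$, and give all nodes in-demand 1. For each $X\in\mathcal F$, add a node $t_X$ of in-demand $\alpha$ and an edge of capacity $\alpha$ from every node of $X$ to $t_X$. Then $\{s\}$ and all the sets $X+t_X$ are deficient.

Every nonempty set avoiding $s$ has in-capacity at least 1. If such a set is deficient, it must therefore contain some $t_X$, and then it includes $X$. So $\{s\}$ and the sets $X+t_X$ are precisely the minimal deficient sets. In a source set, $t_X$ can be replaced by any node of $X$. •

The added 1 can be made negligible by taking many copies of the network and of $\mathcal F$ that share only the root.

### 5.1 The ratio of $\tau$ to $\nu$

**Proof of Theorem 1.2(iii).** Given a finite family of $d$-intervals, list all endpoints in increasing order along a directed path that starts at $s$ and has unit capacities. Replace each $d$-interval by the set of listed points it contains. Every nonempty intersection of members contains an endpoint, so the transversal and matching numbers do not change. The new sets have in-capacity at most $d<\alpha$. Now apply Lemma 5.1 to many copies. •

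**Proof of the lower bounds in Theorem 1.2(ii).** The example in the introduction shows that $f_1(\alpha)\ge2$. For $f(\alpha)\ge 3$, choose positive integers $K$ and $L$ with $K+2\le\alpha K$ and $L+K+1\le\alpha L$.

A **block** has node set $U\cup T\cup\{z\}$, where $U=\{u_1,u_2,u_3\}$ and $T=\{t_{ij}:1\le i\le3,\ 1\le j\le2\}$. Its edges are as follows.

- A directed triangle on $U$, with capacities $K$.
- All edges $u_ht_{ij}$, with capacity $K+2$ if $h\ne i$ and capacity 1 if $h=i$.
- An edge of capacity $L+K+2$ from every node of $U\cup T$ to $z$.

Take $p$ disjoint blocks and one further node $s$, and join each $z$ to $s$ by an edge $zs$ of capacity $L$. The in-demand is $K+2$ on the sets $T$ and $K$ elsewhere. The out-demand is $L+K+1$ on the sets $U$ and $L$ elsewhere. This instance is $\alpha$-uniform. In each block put
$$X_{ij}=(U-u_i)+t_{ij},\qquad Y_i=T\cup\{u_i,z\}.$$
These sets are deficient, since $\varrho(X_{ij})=K+1$ and $\delta(Y_i)=L+K$. A set of at most two nodes that meets all six sets $X_{ij}$ consists of two nodes of $U$, and so it misses some $Y_i$. Hence $\tau\ge3p$.

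Now let $W$ be a minimal deficient set avoiding $s$. No edges join different blocks, so $W$ lies in one block.

Suppose that $W$ is in-deficient. If it contains $z$, it is the whole block. If it contains $t_{ij}$, it includes $X_{ij}$. In the remaining case $W\subseteq U$ and $\varrho(W)<K$, so $W=U$.

Suppose that $W$ is out-deficient. Then $z\in W$, so $\delta(W)\ge L$, and $W$ must contain some $u_i$. If $U\not\subseteq W$, then $zs$ and an edge of the triangle already contribute $L+K$ to $\delta(W)$. No further edge can leave $W$, so $Y_i\subseteq W$.

Thus $W$ includes one of the sets $U,X_{ij},Y_i$ of its block. These sets pairwise intersect, so $\nu\le p+1$. Letting $p$ grow gives $f(\alpha)\ge3$. •

### 5.2 Hardness of approximation

We use two known results.

- For $d\ge3$, it is NP-hard to approximate a minimum transversal of a family of $d$-element sets within any constant smaller than $d-1$ [8].
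- For some $\gamma>0$, it is NP-hard to approximate a minimum vertex cover of a cubic graph within $1+\gamma$ [1].

Let $G$ be a cubic graph with $m$ edges and vertex cover number $\tau(G)\ge m/3$. For odd $L$, let $G_L$ arise from $G$ by replacing each edge with a path of $L$ edges. Then
$$\tau(G_L)=\tau(G)+(L-1)m/2 .$$
Indeed, covering such a path takes $(L-1)/2$ inner nodes if one of its ends is used, and one more otherwise. For the same reason, any vertex cover of $G_L$ can be turned into a vertex cover of $G$ with at least $(L-1)m/2$ fewer nodes.

**Proof of the hardness in Theorem 1.3(ii).** First let $\alpha>5$ and $d=\lceil\alpha\rceil-1$. In a star of unit edges directed away from $s$, every $d$-element set is $\alpha$-light. By Lemma 5.1, applied to many copies, every factor smaller than $d-1$ is NP-hard to attain. Moreover $d-1\ge\alpha-2>1+(\alpha-1)/2$.

Now let $\varepsilon=\alpha-1\le4$. Let $L$ be the smallest odd integer greater than $1+8/(3\varepsilon)$, so that $L=O(1/\varepsilon)$. Put
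$$\eta=\frac1{3(L-1)},\qquad p_j=\frac23-(j-1)\eta\quad(1\le j\le L).$$
On each path $w_0,\dots,w_L$ of $G_L$, give the edge $w_{j-1}w_j$ capacity $p_j$ and the opposite edge capacity $1-p_j$. Add an edge of capacity $3\eta$ from a root $s$ to each inner node of each path.

The nodes of $G$ now have in-capacity 1, and the inner nodes have in-capacity $1+4\eta$. If a set $X$ contains $a(X)$ inner nodes and induces $i(X)$ edges of $G_L$, then
$$\varrho(X)=|X|+4\eta\,a(X)-i(X).$$
Suppose that a nonempty set $X$ includes exactly $h$ whole paths. Deleting one edge from each of them leaves a forest on $X$, so $i(X)\le|X|-1+h$. Also $4\eta\,a(X)\ge h$. Hence the network is rooted 1-connected. Each pair of adjacent nodes of $G_L$ has in-capacity at most $1+8\eta<\alpha$.

Lemma 5.1 now gives an instance with $\tau=\tau(G_L)+1\le2L\,\tau(G)$. A source set of size at most $(1+\beta)\tau$ yields a vertex cover of $G$ of size at most
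$$\tau(G)+\beta\tau\le(1+2L\beta)\tau(G).$$
So the factor $1+\gamma/(2L)=1+\Omega(\varepsilon)$ is NP-hard to attain. •

**Proof of the hardness in Theorem 1.3(i).** For $\alpha\ge2$ this follows from (ii), after halving $c$. It remains to find a constant greater than 1 that is NP-hard to attain for every $\alpha>1$. Choose $K$ with $K+\alpha<\alpha K$.

We build a digraph on the nodes of $G_3$ and one further node $s$. Each node $u$ of $G$ receives an edge $su$ of capacity $K$. For each path $u,a,a',v$ that replaces an edge of $G$, add

- edges $ua$ and $va'$ of capacity $\alpha K$,
- an edge $a'a$ of capacity $\alpha$,
- an edge $as$ of capacity 1.

The in-demand is $\alpha K$ at the nodes $a,a'$ and $K$ elsewhere. The out-demand is $\alpha$ at the nodes $a'$ and 1 elsewhere.

The sets $\{u,a\}$ and $\{v,a'\}$ are in-deficient, and $\{a,a'\}$ is out-deficient. So every source set includes a vertex cover of $G_3$.

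Conversely, every nonempty set $X$ avoiding $s$ has $\varrho(X)\ge K$ and $\delta(X)\ge1$. If $X$ is in-deficient, it contains some $a$ or $a'$, and with it the corresponding $u$ or $v$. If $X$ is out-deficient, it contains some $a'$, and with it $a$. Hence any vertex cover of $G_3$, together with $s$, is a source set.

It follows that $\tau\le\tau(G)+m+1\le5\tau(G)$. A source set of size at most $(1+\beta)\tau$ yields a vertex cover of $G$ of size at most $(1+5\beta)\tau(G)+1$. The added 1 is negligible for large graphs, so the factor $1+\gamma/10$ is NP-hard to attain. •

### 5.3 Conclusion

The tree structure of the minimal deficient sets is lost as soon as the demands differ. The min-max theorem it implies remains useful, however, because it can be applied to residual networks. This gives Theorem 1.4, and through it bounds on $\tau/\nu$ and on the approximation factor that depend only on the ratio of the demands.

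We have not determined the best constant in Theorem 1.4. It cannot be smaller than 1, as is shown by a star of unit edges directed away from the root, with a load slightly above 1 at each leaf. Can $e$ be replaced by 1? If so, Theorem 3.1 would hold with the factor $\alpha$, and the error terms in Theorem 1.2(ii) would become $O(\alpha-1)$.
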